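# Hold-Out Bounds that Survive Retraining, for SVMs with Many Non-Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a randomised confidence bound on the classification error of a Support Vector Machine (SVM) without offset, trained on the whole sample. The bound is computed from hold-out errors of SVMs trained on subsets. It is valid for every distribution, kernel and cost parameter, hard margin included.

Suppose that, among the $m$ training patterns, many more than $\ln^4 m$ lie strictly beyond the margin. Then, at any fixed confidence, the bound asymptotically matches every deterministic level that the error stays below with probability tending to one. Under this condition it is therefore asymptotically exact whenever the error concentrates, however much the SVM overfits. The bound depends polynomially on the confidence parameter, and we prove that such a dependence cannot be avoided. The results are theoretical and the constants are large.

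## 1 Introduction

A classifier is easy to certify on patterns it has never seen. The guarantee is lost when those patterns are returned to the training set, as is normally done after model selection.

Ambroladze, Parrado-Hernández and Shawe-Taylor [1] addressed this difficulty for the SVM. They train on part of the sample, centre a PAC-Bayes prior at the result, and use the remainder to bound the error of the SVM trained on everything. They also remark that cross-validation errors are close to the true error but carry no worst-case guarantee, and they leave open how many patterns should be set aside.

Later work has developed distribution-dependent and data-dependent priors [6, 17]. Hanneke and Kontorovich [10] have obtained the sharp margin bound for the hard-margin SVM. Campi and Garatti [4] have given tight bounds on the probability that a new pattern changes the solution. These results pay for the norm of the classifier, its sensitivity to the data or its number of support vectors, and all three can be large when the error is small. Guarantees for cross-validation rest on stability [3] or on assumptions about the features [16]. For some algorithms no bound is tight on all distributions [8].

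Our aim is a bound for the full-sample SVM that is always valid and that competes with bounds computed from the unknown distribution itself. Let $s$ be the number of training patterns with functional margin at most one, and let

$$K=\sqrt{m(m-s)/(s+1)}.$$

Suppose that the error is at most $b$ with high probability. At fixed confidence, and with parameters matched to a high-probability lower bound on $K$, our bound is at most

$$b+\tilde O\big(\sqrt{b/K}+1/K\big)$$

with probability close to one, where $\tilde O$ hides logarithms of $m$. It does not need to know $b$. This is the accuracy of an independent test set of size $K$, although every pattern has been used for training. To our knowledge, no earlier distribution-free bound for the SVM has this property.

The key is that an SVM does not reveal its exact sample size. Deleting fewer than about $K$ random non-support vectors leaves the classifier unchanged, and leaves a sample that is nearly i.i.d. We may therefore pretend that training stopped at a random time. Bounding the error at a random time is an online prediction problem, which can be solved without any stability.

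Section 2 fixes notation and recalls the bound of [1]. Section 3 presents the new bound. Section 4 studies its tightness, applies it to model selection and proves a lower bound. Section 5 concludes.

## 2 Error bounds for the SVM

Let $D$ be a distribution of pairs $(x,y)$ with $y\in\{-1,1\}$, and let $\phi$ be a measurable map into a separable Hilbert space. For a sample $S$ and a cost $C\in(0,\infty]$, the SVM is

$$w_S=\arg\min_w\ \tfrac12\|w\|^2+C\sum_{(x,y)\in S}\big(1-y\langle w,\phi(x)\rangle\big)_+ .$$

As in [1], there is no offset. The value $C=\infty$ means hard constraints, with $w_S=0$ if they are infeasible. The kernel and $C$ may depend on $m$, but they are held fixed when we train on samples of other sizes.

**Definition (True error)** We write $\mathrm{err}(w)=\Pr_{(x,y)\sim D}\big(y\langle w,\phi(x)\rangle\le0\big)$.

**Definition (Valid bound)** A possibly randomised statistic $B$ of $S\sim D^m$ is $\delta$-valid if $\Pr(\mathrm{err}(w_S)>B)\le\delta$ for every $D$.

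**Definition (Inactive pattern)** A pair $(x,y)$ is inactive for $w$ if $y\langle w,\phi(x)\rangle>1$. We write $s(S)$ for the number of patterns of $S$, counted with repetitions, that are not inactive for $w_S$.

For a sample of size $m$, put

$$q(S)=m-s(S),\qquad K(S)=\sqrt{m\,q(S)/(s(S)+1)}.$$

When $q\ge1$ we have $s+1\le m\le q(s+1)$. Hence, in all cases,

$$\sqrt q\le K\le q. \tag{1}$$

We recall the result of [1]. Let $R$ consist of $r$ of the training patterns, and let $\bar w=w/\|w\|$. Draw a classifier from a Gaussian with identity covariance and mean $\mu\bar w_S$. Let $Q_D$ be its expected true error and $\hat Q_{S\setminus R}$ its expected error on the patterns outside $R$.

**Theorem 2.1 (Learnt-prior PAC-Bayes bound [1])** For fixed $\eta$, with probability at least $1-\delta$, for all $\mu>0$,

$$\mathrm{KL}(\hat Q_{S\setminus R}\,\|\,Q_D)\le\frac{\frac12\|\eta\bar w_R-\mu\bar w_S\|^2+\ln\frac{m-r+1}{\delta}}{m-r}.$$

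The SVM is then certified through $\mathrm{err}(w_S)\le2Q_D$. The squared distance is the price of retraining. The test set bound [13] has no such term, but it certifies only $w_R$.

Our bound uses just one property of the SVM.

**Lemma 2.2 (Inactive patterns do not matter)** Let $S$ be formed by joining two samples $R$ and $T$. All patterns of $T$ are inactive for $w_S$ if and only if all are inactive for $w_R$. In that case $w_S=w_R$.

**Proof** We may assume that $T$ is nonempty. If all of $T$ is inactive for $w$, the objectives of $S$ and $R$ coincide in a neighbourhood of $w$. Both are strictly convex, so if $w$ minimises one of them, it is the unique minimiser of the other. No pattern is inactive for $w=0$, so the convention for infeasible samples causes no exception. ∎

## 3 Choosing the sample size after training

If $S$ has at least $d$ inactive patterns, let $S^{[d]}$ be obtained by deleting $d$ of them uniformly at random and keeping the rest in order. By Lemma 2.2, $w_{S^{[d]}}=w_S$ and $s(S^{[d]})=s(S)$.

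The deletion depends on the data, so $S^{[d]}$ is not i.i.d. The next result shows that it is close enough. The counting in its first step is of the kind used in sampling lemmas [7] and in the scenario approach [4]. It is also related to changes of intensity for stopping sets of Poisson processes [19].

**Theorem 3.1 (Transfer between sample sizes)** Let $0\le d\le m$ and $L\ge2$ be integers, and let $K_0>0$ satisfy $K_0\ge2d$. For every measurable function $f$ of $m-d$ patterns with values in $[0,1]$,

$$\mathbb E_{S\sim D^m}\big[f(S^{[d]})\,;\,K(S)\ge K_0\big]\le e^{2(L-1)d^2/K_0^2}\,\big(\mathbb E_{R\sim D^{m-d}}f(R)\big)^{1-1/L}.$$

**Proof** Put $r=m-d$. For $R\sim D^r$, let $p(R)$ be the probability that a new pattern is inactive for $w_R$. For integers $t\ge0$ define

$$\rho_t(R)=p(R)^t\,\frac{\binom{r+t}{t}}{\binom{r-s(R)+t}{t}}=p(R)^t\prod_{i=1}^t g(i),\qquad g(x)=\frac{r+x}{r-s(R)+x}.$$

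We claim that, for $S'\sim D^{r+t}$,

$$\mathbb E\big[f(S'^{[t]})\,;\,S'\text{ has at least }t\text{ inactive patterns}\big]=\mathbb E\big[f(R)\rho_t(R)\big]. \tag{2}$$

Fix one of the $\binom{r+t}{t}$ sets of positions that might be deleted, and let $R$ be the sample in the other positions. By Lemma 2.2, given $R$, the fixed positions are all inactive for $w_{S'}$ with probability $p(R)^t$. In that case $S'$ has exactly $r-s(R)+t$ inactive patterns, so these positions are chosen with probability $1/\binom{r-s(R)+t}{t}$. Summing over the sets of positions proves (2). Taking $f=1$ gives

$$\mathbb E\rho_t\le1\quad\text{for every }t. \tag{3}$$

Let $G$ be the event that $s=s(R)$ satisfies $m(m-s)/(s+1)\ge K_0^2$. Deletion preserves $s$. Therefore (2), applied to $fI_G$ with $t=d$, shows that the left side of the theorem equals $\mathbb E[f\rho_dI_G]$.

On $G$ we have $m-s\ge K_0\ge2d$ by (1). Thus $r\ge m/2$ and $r-s\ge(m-s)/2>0$. For $x\ge0$,

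$$-(\ln g)'(x)=\frac{s}{(r+x)(r-s+x)}\le\frac{4s}{m(m-s)}\le\frac4{K_0^2}.$$

Hence $g(i)\le e^{4ld/K_0^2}g(i+ld)$ for $l\ge0$. Multiplying over $1\le i\le d$ and $0\le l<L$ gives

$$\rho_d^L\le e^{2L(L-1)d^2/K_0^2}\,\rho_{Ld}\qquad\text{on }G,$$

since the unknown $p(R)$ appears to the same power on both sides. Hölder's inequality and $0\le f\le1$ give

$$\mathbb E[f\rho_dI_G]\le(\mathbb Ef)^{1-1/L}\big(\mathbb E[\rho_d^LI_G]\big)^{1/L},$$

and (3) completes the proof. ∎

A first consequence concerns the number of patterns that can be set aside. Withholding $o(K)$ of them does not affect any high-probability statement about the error.

**Corollary 3.2 (Patterns that can be spared)** Let $0\le d\le m$, $K_1>0$ and $K_1\ge2d$. If $\Pr\big(\mathrm{err}(w_S)>b\text{ or }K(S)<K_1\big)\le\beta_0\le1$, then

$$\Pr_{R\sim D^{m-d}}\big(\mathrm{err}(w_R)>b\big)\le2\beta_0+4d^2/K_1^2.$$

**Proof** Apply Theorem 3.1 with $L=2$ and $f(R)=I(\mathrm{err}(w_R)\le b)$. It gives $\mathbb Ef\ge(1-\beta_0)^2e^{-4d^2/K_1^2}\ge1-2\beta_0-4d^2/K_1^2$. ∎

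Next we need to predict upper bounds on an arbitrary sequence of error counts $e_1,\dots,e_J\in\{0,\dots,k\}$. Coverage on arbitrary sequences is the goal of adaptive conformal inference [9]. We use multiplicative weights [14], which also control how often the prediction is unnecessarily high.

Fix $\delta\in(0,1)$. Start with $\Lambda_1=1$ and $W_1(c)=1/(4k)$ for $c=0,\dots,k-1$. At step $j$, predict the smallest $h_j\in\{0,\dots,k-1\}$ for which $\sum_{c\le h_j}W_j(c)\ge\Lambda_j$. If there is none, predict $h_j=k$. After seeing $e_j$, update

$$\begin{aligned}\Lambda_{j+1}&=\Lambda_j\big(1-\tfrac\delta8+I(e_j>h_j)\big),\\ W_{j+1}(c)&=W_j(c)\big(1+\tfrac\delta{16}I(h_j>c)-\tfrac12I(e_j>c)\big).\end{aligned} \tag{4}$$

**Lemma 3.3 (Predicting error counts)** For every sequence and every $c\in\{0,\dots,k-1\}$,

$$\#\{j:e_j>h_j\}\le\frac{\delta J}4,\qquad \#\{j:h_j>c\}\le\frac{16}\delta\Big(\#\{j:e_j>c\}+\log_2(3k)\Big).$$

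**Proof** Let $\Psi_j=\Lambda_j+2\sum_cW_j(c)$. Then

$$\Psi_{j+1}-\Psi_j=\frac\delta8\Big(\sum_{c<h_j}W_j(c)-\Lambda_j\Big)+\Big(\Lambda_jI(e_j>h_j)-\sum_{c<e_j}W_j(c)\Big).$$

The first bracket is nonpositive by the minimality of $h_j$. The second is nonpositive because $e_j>h_j$ implies $h_j<k$ and $\sum_{c\le h_j}W_j(c)\ge\Lambda_j$. Hence $\Psi_j\le\Psi_1=3/2$.

The weight $\Lambda$ increases only when $e_j>h_j$. At such a step $3\Lambda_j\le\Psi_j$, so $\Lambda_j\le1/2$ and $\Lambda_{j+1}\le1$. Thus $\Lambda$ never exceeds one. If there are $A$ such steps, then

$$2^A(1-\delta/8)^J\le\Lambda_{J+1}\le1.$$

The first claim follows from $-\log_2(1-x)\le2x$ on $[0,1/2]$.

Similarly,

$$\frac34\ge W_{J+1}(c)\ge\frac1{4k}\,(1+\delta/16)^{\#\{j:h_j>c\}}\;2^{-\#\{j:e_j>c\}}.$$

The second claim follows from $\log_2(1+x)\ge x$ on $[0,1]$. ∎

We can now define the bound. Before seeing the data, fix $\delta\in(0,1)$ and positive integers $J,k$ with $Jk\le m$. Put

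$$L=\lceil2\log_2(2/\delta)\rceil,\qquad K_0=Jk\sqrt{6L},\qquad r_j=m-(J-j)k.$$

1. Train $w_S$ on the whole sample. If $K(S)<K_0$, return $B=1$.
2. Draw $\tau$ uniformly from $\{1,\dots,J\}$. Delete $m-r_\tau$ inactive patterns at random, leaving $r_\tau$ patterns.
3. For each $j<\tau$, train an SVM on the first $r_j$ remaining patterns. Let $e_j$ be its number of errors on the next $k$.
4. Run (4) on $e_1,\dots,e_{\tau-1}$, and return $B=\min\{1,(h_\tau+1)/k\}$.

The procedure trains at most $J$ SVMs. Step 3 is a block form of progressive validation [2]. The use of a random time to predict an arbitrary sequence appears, for a different task, in [5].

**Theorem 3.4 (Hold-out bound for the full-sample SVM)** For every distribution, kernel and $C\in(0,\infty]$, the following hold.

(a) $\Pr(\mathrm{err}(w_S)>B)\le\delta$.

(b) Let $b\in[0,1]$ and $\beta=\frac1J\sum_{j=1}^J\Pr_{R\sim D^{r_j}}(\mathrm{err}(w_R)>b)$. Then

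$$B\le b+\sqrt{\frac{2b\ln J}k}+\frac{1+\ln J}k \tag{5}$$

except with probability at most

$$\Pr\big(K(S)<K_0\big)+6\sqrt{\frac1\delta\Big(\beta+\frac{\log_2(6k)}J\Big)}.$$

**Proof** We first analyse an ideal experiment with $m+k$ i.i.d. patterns and no deletions. For $j=1,\dots,J$, let $w_j$ be the SVM trained on the first $r_j$ patterns, and let $e_j$ be its number of errors on the next $k$. Let $h_j$ be the prediction of (4), and put $B_j=\min\{1,(h_j+1)/k\}$.

The triple $(w_j,h_j,B_j)$ is a function of the first $r_j$ patterns. Given those patterns, $e_j$ is binomial with parameters $k$ and $\mathrm{err}(w_j)$.

Suppose that $\mathrm{err}(w_j)>B_j$. Then $e_j$ stochastically dominates a binomial variable with integer mean $h_j+1$. An integer mean of a binomial distribution is also its median [12], so $e_j>h_j$ has conditional probability at least $1/2$. Lemma 3.3 gives

$$\frac1J\sum_j\Pr(\mathrm{err}(w_j)>B_j)\le\frac2J\,\mathbb E\,\#\{j:e_j>h_j\}\le\frac\delta2. \tag{6}$$

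Now let $x$ be the right side of (5), and put $c=\lfloor kb+\sqrt{2kb\ln J}+\ln J\rfloor$. If $c\ge k$, then $x>1$ and (b) is trivial. Otherwise, Bernstein's inequality gives

$$\Pr(e_j>c)\le\Pr(\mathrm{err}(w_j)>b)+1/J.$$

Since $B_j>x$ implies $h_j>c$, Lemma 3.3 yields

$$\frac1J\sum_j\Pr(B_j>x)\le\frac{16}\delta\Big(\beta+\frac{\log_2(6k)}J\Big). \tag{7}$$

It remains to pass to the actual procedure. On the event $\{K(S)\ge K_0,\ \tau=j\}$, the pair $(w_S,B)$ is exactly the function $(w_j,B_j)$ evaluated at $S^{[m-r_j]}$. Let $E$ be any measurable set of pairs. Apply Theorem 3.1 with $d=m-r_j\le Jk$ and $f=I((w_j,B_j)\in E)$. The exponential factor is at most $e^{1/3}<\sqrt2$. Averaging over $j$ and using concavity,

$$\Pr\big((w_S,B)\in E,\ K(S)\ge K_0\big)\le\sqrt2\,\Big(\frac1J\sum_j\Pr\big((w_j,B_j)\in E\big)\Big)^{1-1/L}. \tag{8}$$

For (a), note that $B=1$ when $K(S)<K_0$. By (6) and (8), the failure probability is at most $\sqrt2\,(\delta/2)(2/\delta)^{1/L}\le\delta$.

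For (b), the average in (8) is at most one, so its exponent may be lowered to $1/2$. Insert (7) and use $\sqrt{32}<6$. ∎

The same proof bounds the stochastic error $Q_D$ of Section 2, for any fixed $\mu$. One draws a fresh classifier for each held-out pattern in step 3, so that the counts remain binomial. The randomisation of $B$ can also be removed: its median given $S$ satisfies (a) and (b) with the failure probabilities doubled.

## 4 Tightness and model selection

Part (b) refers to several sample sizes. By Corollary 3.2, information about size $m$ alone is enough.

**Corollary 4.1 (Asymptotic exactness)** Fix $\delta$ and take $J=k=\lceil\ln m\rceil$. Let the distribution, kernel and cost vary arbitrarily with $m$, subject to $q(S)/\ln^4m\to\infty$ in probability. Let $b_m$ be deterministic and let $\epsilon>0$.

(i) If $\Pr(\mathrm{err}(w_S)\le b_m)\to1$, then $\Pr(B\le b_m+\epsilon)\to1$.

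(ii) If $\mathrm{err}(w_S)-b_m\to0$ in probability, then

$$\Pr\big(\mathrm{err}(w_S)\le B\le\mathrm{err}(w_S)+\epsilon\big)\ge1-\delta-o(1).$$

**Proof** By (1), there are numbers $K_1=K_1(m)$ with $K_1/(Jk)\to\infty$ and $\Pr(K(S)<K_1)\to0$. In case (i), Corollary 3.2 gives $\beta\to0$ for $b=\min\{1,b_m\}$. Also $\log_2(6k)/J\to0$ and $\ln J/k\to0$, so Theorem 3.4(b) gives the claim. For (ii), apply (i) to $b_m+\epsilon/3$ with tolerance $\epsilon/3$, and use Theorem 3.4(a). ∎

Concentration of the error is the usual conclusion of exact high-dimensional analyses such as [15]. Wherever it holds and enough patterns are inactive, the bound recovers the limiting error without knowing the model. It remains valid if the model is wrong.

**Corollary 4.2 (Rates)** Let $\gamma\in(0,1)$, and suppose that $\Pr\big(\mathrm{err}(w_S)>b\text{ or }K(S)<K_1\big)\le\gamma^2\delta$. Take

$$J=\Big\lceil\frac{\log_2(6m)}{\gamma^2\delta}\Big\rceil,\qquad k=\Big\lfloor\frac{\gamma\sqrt\delta\,K_1}{5J}\Big\rfloor,$$

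and assume that $k\ge1$. Then (5) holds with probability at least $1-12\gamma$.

**Proof** The hypothesis and (1) force $K_1\le m$, so $Jk\le m$. Since $L\delta\le3$, we have $K_0\le K_1$. Corollary 3.2 gives $\beta\le(2+4/25)\gamma^2\delta$. The failure probability in Theorem 3.4(b) is therefore at most $\gamma^2\delta+6\gamma\sqrt{3.16}<12\gamma$. ∎

Fix $\gamma$ and $\delta$. If a constant fraction of the patterns is inactive, we may take $K_1$ of order $\sqrt m$. The excess over $b$ is then $\tilde O(m^{-1/4})$. If $s(S)\le s_0$, where $1\le s_0\le m/2$, we may take $K_1$ of order $m/\sqrt{s_0}$. For any fixed $\epsilon>0$ this gives

$$B\le(1+\epsilon)b+\tilde O(\sqrt{s_0}/m).$$

Counting support vectors gives a bound of order $s_0/m$, however small the true error is.

A simple example shows the difference. Let $u_*,u_0,u_1,\dots$ be orthonormal and let $C=\infty$. With probability $1/2$, let $y\phi(x)=au_0$ with $a$ uniform on $[1/2,1]$. Otherwise let $y\phi(x)=(u_i+u_*/m)/2$ with $i$ uniform on $\{1,\dots,m^3\}$. Once both kinds of pattern have been seen, the error is zero. However, $s(S)\approx m/2$ and $\|w_S\|^2\approx2m$, so the margin bound is vacuous and counting support vectors gives about $1/2$.

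Theorem 2.1 also stays away from zero. For $\mu\le m^{5/4}$ we have $Q_D\ge1/4-o(1)$. For larger $\mu$, a single held-out pattern of the second kind contributes order $\mu^2/m\gg m$ to the squared distance. In contrast, Corollary 4.2 gives $B=\tilde O(m^{-1/2})$.

The bound can drive model selection, as proposed in [1], with a guarantee for the retrained classifier.

**Corollary 4.3 (Model selection)** Consider a fixed number $M$ of pairs of kernel and cost. Compute a bound for each, with confidence parameter $\delta/M$ and $J=k=\lceil\ln m\rceil$. Select the full-sample SVM with the smallest bound. If one pair satisfies the hypotheses of Corollary 4.1(i), the selected SVM has error at most $b_m+\epsilon$ with probability at least $1-\delta-o(1)$. Nothing is assumed about the other pairs.

**Proof** All $M$ bounds hold with probability at least $1-\delta$. The selected error is then at most the bound of the distinguished pair, to which Corollary 4.1(i) applies. ∎

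Our procedure needs $J$ of order at least $1/\delta$, whereas classical bounds depend on $\ln(1/\delta)$. The last result shows that no method combines our tightness with that dependence.

**Theorem 4.4 (The price of high confidence)** Let $N$ be a sufficiently large integer, $m\ge100N\ln N$, $\delta\le1/(20\sqrt N)$ and $C\in(0,\infty]$. Let $B$ be any $\delta$-valid bound for the linear SVM on $\mathbb R^{2N+3}$. There is a separable distribution $D$ such that:

(a) for every $r\in[m/2,m]$, a sample $R\sim D^r$ has $\mathrm{err}(w_R)=0$ and $s(R)\le50N\ln N$ with probability at least $1-N^{-2}$;

(b) $\Pr_{S\sim D^m}\big(B\ge N/(10m)\big)\ge1/2$.

**Proof** We make the SVM interpolate a polynomial at $n$ points. Its error will depend on the coefficient of degree $n$, which those $n$ values do not reveal, as in Shamir's secret sharing [18].

*The patterns.* Write

$$w=(2\sqrt N\,t,\ z_1,\dots,z_N,\ \theta_0,\dots,\theta_{N-1},\ \xi,\ \omega).$$

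The parameters are signs $\zeta_1,\dots,\zeta_N$, coefficients $a_0,\dots,a_{N-1}\in[1/4,\,2N^N]$, and a small $\varepsilon>0$. Put $x_i=i/N$ and

$$Z=\sum_iz_i,\qquad g_i=\zeta_i\sum_l\theta_lx_i^l,\qquad X_i=\zeta_i\sum_la_l\,\varepsilon^{N+1+l}x_i^l.$$

All labels are $+1$. We specify each pattern by its inner product with $w$:

$$\begin{aligned}
A_i&=z_i-g_i-X_it &&(1\le i\le N),\\
U_i&=2t-z_i+2g_i &&(1\le i\le N),\\
V_i&=t+z_i-2g_i-\varepsilon^{N+1}\omega &&(1\le i\le N),\\
P_l&=t+\theta_l &&(0\le l<N),\\
H_l&=\xi-\varepsilon\big(lZ-l^2t/2\big)-\textstyle\sum_{l'\ge l}\theta_{l'}+\varepsilon^l\omega &&(1\le l\le N),\\
T&=t,\qquad T'=2t.
\end{aligned}$$

Each $A_i$ has probability $1/m$. Each of the $4N+1$ *auxiliary* patterns $U_i,V_i,P_l,H_l,T$ has probability $8\ln N/m$. These probabilities total at most $34N\ln N/m$, and $T'$ receives the rest.

All limits and $O(\cdot)$ terms below refer to $\varepsilon\to0$ with $N$ fixed. They are uniform in the other parameters.

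*The solution.* Take $C=\infty$ for now. Suppose that all auxiliary patterns are present and that $I=\{i:A_i\text{ is present}\}$ has size $n\ge1$. Set $t=1$ and $\theta_l=0$ for $l\ge n$. Choose $\theta_0,\dots,\theta_{n-1}$ so that $g_i=X_i$ for $i\in I$.

Let $\Pi(x)=\prod_{i\in I}(x-x_i)$. Polynomial division by $\Pi$ gives

$$\theta_l=\varepsilon^{N+1+l}(a_l+\Delta_l)\quad(l<n), \tag{9}$$

$$X_j-g_j=\zeta_j\,\varepsilon^{N+1+n}\big(a_n\Pi(x_j)+O(\varepsilon)\big)\quad(j\notin I). \tag{10}$$

Here $\Delta_l=O(\varepsilon)$, and $\Delta_l$ depends on the coefficients only through $a_n,\dots,a_{N-1}$.

Set $z_i=1+2X_i$ for $i\in I$, and $z_j=2g_j+\varepsilon^{N+1}\omega$ for $j\notin I$. Define $(\xi,\omega)$ by

$$H_n=1,\qquad \omega=\varepsilon^n\xi-\varepsilon^{N+1}\sum_{j\notin I}(z_j+\varepsilon n\xi). \tag{11}$$

This linear system tends to the system $\xi=1$, $\omega=0$. For small $\varepsilon$ it therefore has a unique solution, with $\xi\to1$ and $\omega=\varepsilon^n(1+o(1))$.

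We check feasibility. The following forms equal one: $A_i$ and $U_i$ for $i\in I$; $V_j$ for $j\notin I$; $P_l$ for $l\ge n$; $H_n$; and $T$. The other $U$ and $V$ forms tend to $2$. For $l<n$ we have $P_l>1$ by (9). Since $Z=n+O(\varepsilon^{N+1})$,

$$H_l-H_n=\varepsilon(n-l)^2/2+O(\varepsilon^2)>0\qquad(l\ne n).$$

For optimality we give positive multipliers $\alpha(\cdot)$ for the tight constraints. Stationarity in $\xi$ and in $z_j$ for $j\notin I$ requires

$$\alpha(H_n)=\xi,\qquad\alpha(V_j)=z_j+\varepsilon n\xi=\varepsilon n(1+o(1)).$$

Stationarity in $\omega$ is then (11). Stationarity in $\theta$ reads

$$\theta+2\sum_{j\notin I}\alpha(V_j)\nabla g_j=\sum_{i\in I}\big(2\alpha(U_i)-\alpha(A_i)\big)\nabla g_i+\sum_{l\ge n}\big(\alpha(P_l)-\xi\big)\nabla\theta_l.$$

By the Vandermonde determinant, the gradients on the right form a basis of $\mathbb R^N$, and this basis does not depend on $\varepsilon$. The left side tends to zero. The coefficients on the right are therefore determined and tend to zero.

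Stationarity in $z_i$ for $i\in I$ requires $\alpha(A_i)-\alpha(U_i)=z_i+\varepsilon n\xi$, which tends to one. Hence $\alpha(U_i)\to1$, $\alpha(A_i)\to2$ and $\alpha(P_l)\to1$. Finally, stationarity in $t$ determines $\alpha(T)$, which tends to $4N-2n-(N-n)=3N-n$.

For small $\varepsilon$, all these multipliers lie in $(0,4N)$, so $w$ is the hard-margin SVM. The case $I=\{1,\dots,N\}$ shows that the distribution is separable. For finite $C$, multiply all patterns by $\sqrt{4N/C}$ and divide $w$ by the same factor. The scores are unchanged and the multipliers fall below $C$, so this is also the soft-margin solution.

The only patterns that can be misclassified are the $A_j$ with $j\notin I$. By (10), their scores are

$$A_j=\varepsilon^{N+1+n}\big(1-\zeta_ja_n\Pi(x_j)+o(1)\big),\qquad N^{-N}\le|\Pi(x_j)|\le1. \tag{12}$$

*The hidden coefficient.* Let the $\zeta_i$ be independent fair signs. Under a prior $\mathcal P_0$, let the $a_l$ be independent and uniform on $[1/4,1/2]$. Then every score in (12) is positive.

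For $r\ge m/2$, the probability that an auxiliary pattern is missing or that $I$ is empty is at most $(4N+1)N^{-4}+e^{-N/2}$. Outside this event $T'$ is inactive. By a Chernoff bound, the other patterns number at most $50N\ln N$ except with probability $e^{-\Omega(N)}$. Thus (a) holds for every distribution drawn from $\mathcal P_0$.

Now take a sample of size $m$. The mean of $|I|$ lies in $[0.63N,0.64N]$. Its variance is at most $N/4$, because the indicators of presence are negatively correlated. Let $F$ be the event that:

- all auxiliary patterns are present;
- $|I|$ is within $2\sqrt N$ of its mean;
- $\zeta_j\Pi(x_j)>0$ for at least $N/10$ indices $j\notin I$.

This event depends only on $\zeta$ and on the sequence of pattern names drawn. Chebyshev's and Hoeffding's inequalities give $\Pr(F)\ge7/8$ for large $N$. On $F$, the size $|I|$ takes at most $5\sqrt N$ values.

For each such value $n$, let $\mathcal P_n$ be $\mathcal P_0$ with $a_n$ replaced by $2N^N$. Under $\mathcal P_n$, (12) shows that the error is at least $N/(10m)$ on $F\cap\{|I|=n\}$. Validity of $B$ gives

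$$\mathcal P_n\big(F,\ |I|=n,\ B<N/(10m)\big)\le\delta. \tag{13}$$

Condition on $\zeta$ and on a sequence of names with $|I|=n$. By (9), the sample is a function of $(a_l+\Delta_l)_{l<n}$. Under both $\mathcal P_0$ and $\mathcal P_n$, this vector is uniform on $[1/4,1/2]^n$ plus an independent shift of size $O(\varepsilon)$. The two laws are within $O(\varepsilon)$ in total variation. Hence (13) holds under $\mathcal P_0$ with $\delta+O(\varepsilon)$ on the right. Summing over $n$,

$$\mathcal P_0\big(B<N/(10m)\big)\le\tfrac18+5\sqrt N\,\delta+O(\varepsilon)\le\tfrac12$$

for small $\varepsilon$. Some distribution drawn from $\mathcal P_0$ therefore satisfies (b). ∎

The threshold in Theorem 4.4 is sharp up to logarithms of $m$. Let $\delta\ge N^{-1/2}$, and apply Theorem 3.4 with $b=0$ to any distribution satisfying (a). Take $J$ of order $(\ln m)/\delta$ and $k$ of order $m/(J\sqrt{LN\ln N})$. Then $B=\tilde O\big(\sqrt N/(\delta m)\big)$ with probability at least $0.9$. This is far below $N/m$ once $\delta\sqrt N$ exceeds a power of $\ln m$.

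## 5 Conclusions and open questions

We have shown that hold-out errors can certify the SVM trained on all the data, with no term for its margin or for the distance it moves on retraining. The bound is always valid. When enough patterns are inactive, it competes with the best high-probability bound available to someone who knows the distribution, and it gives a guarantee for model selection. The observable quantity $K$ indicates how many patterns may be set aside.

The result has limits. The bound is trivial when nearly all patterns are support vectors, as happens in very high dimension [11]. If the error does not concentrate, we compare the bound with an upper quantile of the error rather than with its realised value. The constants are too large for data sets of the sizes used in [1], and we claim no numerical improvement there.

It remains open whether the rate $m^{-1/4}$ is optimal, and whether a comparable bound exists when no patterns are inactive.
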